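# How Many Visualizations Does It Take to Draw Every Sample Faithfully?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar visualization of a dataset may represent some samples well and others badly. The spectral method of Ma, Sun and Zou therefore scores and combines visualizations sample by sample. We ask how large a collection must be for every sample to have concordance at least $1-\varepsilon$ with the truth in one of its members. We prove that $\exp\{(1+o(1))/(16e\varepsilon)\}$ visualizations suffice for every Euclidean dataset, whatever its size and dimension, and that the constant $16e$ is sharp. More generally, if each sample may combine a moderate number $m$ of $K$ visualizations, the optimal worst-case loss of concordance is $(1+o(1))/(16e\,m\log K)$. For nondegenerate data of fixed dimension at least three, the samples that one visualization draws faithfully must lie near a straight line, which determines the required number up to constants. Finally, on hypercubes, eigenscore weighting of suitable candidates has loss $O(1/K)$, whereas an oracle selecting the best candidate for each sample can be forced to lose order $1/\log K$.

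*KEY WORDS*: data visualization; dimension reduction; metric entropy; quantization; spectral method.

## 1 INTRODUCTION

High-dimensional data are usually inspected through several two-dimensional embeddings, because each embedding distorts a different part of the data. Ma, Sun and Zou (2023) made this idea quantitative. They describe a sample in a visualization by its vector of distances to all samples. The cosine between this vector and its noiseless counterpart is the *concordance* at that sample. Their eigenscores estimate the relative sizes of the concordances, and their meta-distance combines the candidates with these sample-specific weights.

This raises a question about the collection itself. Cartographers accept that no single map is accurate everywhere, and compile an atlas in which every place is served by some page. How many pages does a dataset need? One page per sample is always enough, but it is not evident that the number can be bounded independently of the sample size and the dimension.

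The question also bears on why the spectral method works. Its success could come from finding the right page for each sample, or from producing distances that appear on no page. To tell these apart, one must know the best that any selection of pages can do.

In this paper we determine the sharp asymptotic size of an atlas for arbitrary Euclidean data, and the gain from letting each sample consult several pages. We then describe the samples that a single page can serve, and compare the resulting limits with the spectral method. No stochastic model is imposed on the visualizations.

### 1.1 Related Works

Theorem 2 of Ma, Sun and Zou (2023) shows that the meta-distance can outperform every candidate, in a model where each row of distances is the true row plus weakly correlated noise. That analysis does not use the fact that the rows come from planar configurations. Other ways to merge embeddings were later proposed by Tomo and Yoneoka (2025) and An and Tang (2025). Van der Maaten and Hinton (2012) fit several maps to one dataset. To our knowledge, the number of visualizations needed for a prescribed sample-wise concordance has not been studied.

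The closest earlier notion is a Ramsey tree cover, in which every point has a home tree that approximates all its distances (Mendel and Naor, 2007). At fixed worst-case distortion, the number of trees must grow polynomially with the number of points, even for doubling metrics (Bartal, Fandina and Neiman, 2019a). For a single embedding with stress $\delta$, the necessary and sufficient dimension is of order $\delta^{-2}$ (Bartal, Fandina and Neiman, 2019b; Bartal, Fandina and Larsen, 2022). These results do not determine what many planar embeddings can do.

Our proofs draw on quantization theory. Entropy bounds of order $\delta^{-2}$, up to logarithms, are classical for bounded linear classes (Zhang, 2002; Alon and Klartag, 2017). Dumer, Pinsker and Prelov (2004) obtained sharp asymptotics for ellipsoids. We use product quantization (Jégou, Douze and Schmid, 2011), Gaussian random projections, and a counting argument in the spirit of Larsen and Nelson (2017). The new work lies in finding the exact constant for the nonlinear class of normalized distance vectors, with no boundedness assumption, and in attaining it by nonnegative combinations of actual visualizations.

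### 1.2 Main Contributions

- We prove the sharp law $1/(16e\,m\log K)$ for the worst-case loss when each sample combines $m$ of $K$ visualizations (Theorem 1). The case $m=1$ gives the size of an atlas.
- We show that a visualization of nondegenerate data is faithful only inside a thin tube, and that every such tube can be served (Theorem 2). An atlas thus amounts to a covering of the data by tubes.
- We show that eigenscore weighting can need exponentially fewer candidates than oracle selection. On hypercubes its worst-case loss is within a logarithmic factor of that of any nonnegative sample-wise weighting (Theorem 3).

Section 2 states the results and Section 3 discusses their scope. The proofs are in the Supplement.

## 2 RESULTS

### 2.1 Concordance and Atlases

A *dataset* is a list $y_1,\dots,y_n\in\mathbb R^p$ of points that are not all equal. It plays the role of the noiseless samples. A *visualization* is a list $X_1,\dots,X_n\in\mathbb R^2$ of points that are not all equal. Given $K$ visualizations, set
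$$P^*_{i.}=(|y_i-y_j|)_{j\le n},\qquad P^{(k)}_{i.}=(|X_i^{(k)}-X_j^{(k)}|)_{j\le n},$$
and let a bar denote normalization to unit length. The concordance of visualization $k$ at sample $i$ is
$$s_{i,k}=(\bar P^{(k)}_{i.})^\top\bar P^*_{i.}.$$

The spectral method takes the leading eigenvector of the Gram matrix of $\bar P^{(1)}_{i.},\dots,\bar P^{(K)}_{i.}$. The absolute values of its entries are the eigenscores $\hat s_{i,k}$, and the meta-distance is $P^{\rm meta}_{i.}=\sum_k\hat s_{i,k}\bar P^{(k)}_{i.}$.

For $1\le m\le K$, define the loss of the best combination of at most $m$ candidates at sample $i$:
$$\ell_i(m)=1-\max\Big\{\cos\angle\Big(\sum_k w_k\bar P^{(k)}_{i.},\,P^*_{i.}\Big):\ w\in[0,\infty)^K,\ 1\le|\mathrm{supp}\,w|\le m\Big\}.$$
Thus $\ell_i(1)=1-\max_k s_{i,k}$ is the loss of oracle selection, and $\ell_i(K)$ is a lower bound for the loss of the meta-distance.

A collection is an *$\varepsilon$-atlas* if $\ell_i(1)\le\varepsilon$ for all $i$. We write $K^*(\varepsilon)$ for the smallest size of an $\varepsilon$-atlas of the dataset. Logarithms are natural.

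### 2.2 A Sharp Law for Arbitrary Datasets

Our main result involves neither $n$ nor $p$.

**Theorem 1.** *Let $K\to\infty$, let $m=m(K)\ge1$ satisfy $\log m=o(\sqrt{\log K})$, and put*
$$\varepsilon^*=\frac1{16e\,m\log K}.$$
*For each fixed $\gamma\in(0,1)$ and all sufficiently large $K$, the following hold.*

*(a) Every dataset has $K$ visualizations with $\ell_i(m)\le(1+\gamma)\varepsilon^*$ for all $i$.*

*(b) There is a dataset such that, for any $K$ visualizations, $\ell_i(m)>(1-\gamma)\varepsilon^*$ for at least $(1-\gamma)n$ samples.*

Theorem 1 is proved in Sections A.2 and A.3. Taking $m=1$ answers the question in the title.

**Corollary 1.** *As $\varepsilon\to0$,*
$$\sup_{\rm datasets}\log K^*(\varepsilon)=\frac{1+o(1)}{16e\,\varepsilon}.$$

Informally, the constant arises as follows. For data spread over the unit sphere in $\mathbb R^r$, moving a sample by $t$ moves its normalized row by about $t/(2\sqrt r)$. The roughly $K^m$ choices available to a sample locate it to within about $K^{-m/r}$. The resulting loss is $K^{-2m/r}/(8r)$, which is largest at $r=2m\log K$. The hardest data thus have an intermediate dimension. Part (a) shows that clusters, anisotropy, outliers and multiple scales never make matters worse.

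To leading order, allowing each sample $m$ pages is worth the same as raising the size of the atlas to the power $m$. The law is also the same in every fixed display dimension: the construction for (a) uses pictures on a line, and the proof of (b) changes only in one exponent.

### 2.3 What a Single Visualization Can Preserve

For data of fixed dimension, the faithful part of a visualization has a precise shape. Write $|q|$ for the Euclidean norm of the coefficients of a polynomial $q$. We use the following nondegeneracy condition.

**(C1)** The samples lie in the unit ball of $\mathbb R^r$, where $r\ge3$. For some $\kappa>0$, every polynomial $q$ of degree at most four satisfies $\frac1n\sum_j|q(y_j)|\ge\kappa|q|$.

**Theorem 2.** *Under (C1), there is a constant $C=C(r,\kappa)$ such that the following hold for all $\varepsilon>0$.*

*(a) In any visualization, the samples with concordance at least $1-\varepsilon$ all lie within $C\sqrt\varepsilon$ of one straight line in $\mathbb R^r$.*

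*(b) For any line, some visualization has concordance at least $1-\varepsilon$ at every sample within $\frac12\sqrt{\kappa\varepsilon}$ of that line.*

Theorem 2 is proved in Section A.4. One might expect a two-dimensional picture to serve a two-dimensional sheet of samples. It can serve only a one-dimensional set, which must moreover be straight. The picture in (b) is the Euclidean version of the two-point equidistant map projection (see Snyder, 1993).

It would not be enough to assume that the data are nonplanar. If $y$ lies on the spheroid $(y_1^2+y_2^2)/2+y_3^2=1$ and $x=(x_1,x_2,0)$ lies on the unit circle, then
$$|y-x|=\big|(y_1,y_2)/\sqrt2-\sqrt2\,(x_1,x_2)\big|.$$
This is a case of Ivory's classical theorem on confocal quadrics. A dataset with almost all samples on the spheroid and a few on the circle can therefore be drawn almost perfectly along the whole circle.

For a compact set $\Omega$, let $T(\rho)$ be the least number of lines whose $\rho$-neighborhoods cover $\Omega$.

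**Corollary 2.** *Draw the samples independently from a distribution with support $\Omega$ in the unit ball of $\mathbb R^r$, $r\ge3$. Suppose that no nonzero polynomial of degree at most four vanishes on $\Omega$. Then there are constants $c,C>0$ such that, for each $\varepsilon>0$, almost surely for all large $n$,*
$$T(C\sqrt\varepsilon)\le K^*(\varepsilon)\le T(c\sqrt\varepsilon).$$
*In particular, $K^*(\varepsilon)$ has the following orders.*

| Support $\Omega$ | Order of $K^*(\varepsilon)$ |
|---|---|
| Swiss roll in $\mathbb R^3$ | $\varepsilon^{-1/2}$ |
| Smooth closed convex surface in $\mathbb R^3$ of positive curvature, not contained in a quartic | $\varepsilon^{-3/4}$ |
| Set with nonempty interior in $\mathbb R^r$ | $\varepsilon^{-(r-1)/2}$ |

### 2.4 Spectral Combination versus Oracle Selection

The preceding results allow weights chosen with knowledge of the truth. We now consider the eigenscores themselves. The *$r$-cube* is the dataset $\{\pm r^{-1/2}\}^r$.

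**Theorem 3.** *(a) For all $r,K\ge1$, the $r$-cube has $K$ visualizations such that*
$$1-\cos\angle(P^{\rm meta}_{i.},P^*_{i.})\le 29/K\qquad\text{for all }i.$$

*(b) There are absolute constants $c,C_0>0$ with the following property. If $K\ge2$, $1\le m\le K$ and $r=\lceil C_0m\log K\rceil$, then for any $K$ visualizations of the $r$-cube, at least half of the samples have $\ell_i(m)\ge c/(m\log K)$.*

Theorem 3 is proved in Section A.5. With $m=1$, it gives a dataset on which the spectral method has loss at most $29/K$, while oracle selection loses at least $c/\log K$ even with candidates designed for selection. With $m=K$, it shows that no choice of candidates and nonnegative weights improves the rate in (a), uniformly over cubes, by more than a factor of order $\log K$.

## 3 DISCUSSION

Every Euclidean dataset has an atlas whose size depends only on the accuracy, but that size can be exponential in $1/\varepsilon$. Theorem 3 shows that the spectral method can avoid this cost. Its advantage therefore cannot be explained solely by finding a good candidate for each sample: it can succeed when, for at least half of the samples, no comparably good candidate exists.

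Our upper bounds are existence results. Their candidates are built from the noiseless data and designed for concordance, not for visual appeal. The lower bounds apply to all candidates, including those produced by t-SNE and UMAP. The statements about combination concern the meta-distance before it is embedded in the plane.

We have not determined the sharp law for large $m$. The proof of Theorem 1(b) needs only $m=K^{o(1)}$, while the construction for (a) uses the stronger hypothesis stated there. We also do not know whether the logarithm in Theorem 3(b) can be removed when $m=K$.

# Supplement

## A Proof of Main Theorems

### A.1 Notations

For $g\in\mathbb R^n$ we use the averaged norms $\|g\|^2=\frac1n\sum_jg_j^2$ and $\|g\|_1=\frac1n\sum_j|g_j|$. Rows are henceforth normalized in $\|\cdot\|$, and $u_i$ denotes the normalized true row of sample $i$. Products and quotients of vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

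Unit vectors satisfy $\|g-u\|^2=2(1-\cos\angle(g,u))$. If $u$ is a unit vector and $g$ is any vector with $\|g-u\|\le\delta<1$, then $\cos\angle(g,u)\ge\sqrt{1-\delta^2}$.

A configuration is *standardized* if its mean is zero and its mean squared norm is one. Standardizing does not change the normalized rows. Lemmas 1–4 are proved in Section A.6.

**Lemma 1.** *For a standardized configuration $z_1,\dots,z_n$ and any point $x$, the vector $u(x)=(|x-z_j|)_j/\sqrt{1+|x|^2}$ has norm one, and*
$$\|u(x)-u(x')\|\le|x-x'|,\qquad\|u(x)-\mathbf 1\|\le1/|x|.$$

### A.2 Construction of the Visualizations: Proof of Theorem 1(a)

A *dictionary* is a finite set of entrywise nonnegative vectors in $\mathbb R^n$. The next lemma turns dictionaries into visualizations.

**Lemma 2.** *Suppose each $u_i$ is within $\delta$ of a sum of at most $m$ elements of a dictionary $\mathcal D$, with repetitions allowed. If $M$ is a positive integer and $\delta^2+1/M<1$, then there are $M|\mathcal D|$ visualizations with $\ell_i(m)\le1-\sqrt{1-\delta^2-1/M}$ for all $i$.*

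Fix $\eta>0$ with $(1+\eta)^3<1+\gamma$, and put
$$B=\log K,\qquad\delta^2=\frac{(1+\eta)^3}{8e\,mB},\qquad\Lambda=\log\frac1\delta,\qquad L=\lceil B^{3/4}\Lambda^{-1/2}\rceil.$$
The hypothesis on $m$ gives $\Lambda=o(\sqrt B)$. Hence
$$L\Lambda=o(B),\qquad B=o(L^2),\qquad\Lambda=o(L),\qquad \log(mL)=O(\Lambda).\tag{A.1}$$
All estimates below are uniform over datasets, and constants may depend on $\eta$.

We construct a dictionary of size at most $e^{B/(1+\eta)+o(B)}$ such that every $u_i$ is within $(1+o(1))\delta$ of a sum of at most $m$ of its elements. Lemma 2 with $M=\lceil\delta^{-3}\rceil=e^{o(B)}$ then gives fewer than $K$ visualizations with loss at most $(1+o(1))\delta^2/2$. This proves (a).

**Step 1: splitting a row into two parts.** Standardize the data, and assume $p>L$ by appending zero coordinates. Let $H$ be the span of the first $L$ principal axes, and let $y_j^\perp$ be the projection of $y_j$ on $H^\perp$. The covariance matrix has trace one, so
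$$\frac1n\sum_j\langle\theta,y_j^\perp\rangle^2\le\frac1L\qquad\text{for every unit vector }\theta\in H^\perp.\tag{A.2}$$

We put $\mathbf 1$ in the dictionary. By Lemma 1, it serves every sample with $|y_i|>\delta^{-2}$.

For the other samples, take a net of $e^{O(L\Lambda)}$ *labels* $(h,a)\in H\times(0,\infty)$ with $|h|^2+a^2\le\delta^{-4}$. Choose it so that each such sample is within $\delta^2$ of a point $x=h+a\theta$, where $(h,a)$ is a label and $\theta\in H^\perp$ is a unit vector. By Lemma 1 it suffices to approximate $u(x)$. There are only $e^{o(B)}$ labels, so we may treat each separately.

Fix a label, together with the finitely many directions $\theta$ assigned to it. Write
$$N^2=1+|h|^2+a^2,\qquad D_j^2=|h-y_j|^2+a^2,\qquad d_j=|x-y_j|.$$
Then $\|d\|=N$ and $d_j^2=D_j^2-2a\langle\theta,y_j^\perp\rangle\le2D_j^2$. Since $D_j\ge a$, we have $|D_j-d_j|\le2|\langle\theta,y_j^\perp\rangle|$. By (A.2),
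$$\|D-d\|^2\le4/L.\tag{A.3}$$
Decompose
$$u(x)=Q^\theta+R^\theta,\qquad Q^\theta=\frac{d^2}{2ND},\qquad R^\theta=\frac1N\Big(d-\frac{d^2}{2D}\Big).$$
The part $Q^\theta$ is affine in $\theta$. The part $R^\theta$ is stationary as a function of $d$ at $d=D$, which will make it cheap to approximate.

**Step 2: the nonlinear part.** Let $\Gamma$ be an $L\times p$ matrix with i.i.d. centered Gaussian entries, scaled so that $\xi=|\Gamma v|/|v|$ has mean one for $v\ne0$. Gaussian concentration gives $\mathbb P(|\xi-1|>t)\le2e^{-cLt^2}$. In particular $\tau=\mathbb E\xi^2=1+O(1/L)$ and $\mathbb E(\xi-1)^4=O(L^{-2})$. Define
$$\phi_j(t)=\frac1N\Big(t-\frac{t^2}{2\tau D_j}\Big),\qquad Z_j=\phi_j(|\Gamma x-\Gamma y_j|).$$
The variable $Z_j$ has the law of $\phi_j(d_j\xi)$, so $\mathbb EZ=R^\theta$. Moreover,
$$N\phi_j(d_j\xi)=N\phi_j(d_j)+\frac{d_j}{D_j}\Big(D_j-\frac{d_j}\tau\Big)(\xi-1)-\frac{d_j^2}{2\tau D_j}(\xi-1)^2.$$
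As $d_j\le\sqrt2D_j$, it follows that $N^2\operatorname{Var}Z_j\le C\{(D_j-d_j)^2/L+d_j^2/L^2\}$. Averaging over $j$ and using (A.3) gives
$$\mathbb E\|Z-R^\theta\|^2\le C/L^2.$$

The value $\phi_j(d_j\xi)$ can be negative only if $\xi>\sqrt2$, and its magnitude is then at most $d_j\xi^2/N$. Hence the positive part $Z^+$ satisfies $\mathbb E\|Z^+-Z\|^2\le Ce^{-cL}$. For independent copies $\Gamma_1,\dots,\Gamma_m$, (A.1) yields
$$\mathbb E\Big\|\frac1m\sum_{l=1}^m (Z^{(l)})^+-R^\theta\Big\|^2\le\frac C{mL^2}+Ce^{-cL}=o(\delta^2).$$

With probability at least $1-2me^{-cL}=1-o(1)$, all the points $\Gamma_lx$ lie in the ball of radius $2\delta^{-2}$ in $\mathbb R^L$. Round them to a fixed $\delta^2$-net $\mathcal Z$ of this ball. Each $\phi_j^+$ is 1-Lipschitz on $[0,\infty)$, so rounding costs at most $\delta^2$. Consider the random dictionary
$$\Big\{\big(m^{-1}\phi_j^+(|z-\Gamma_ly_j|)\big)_j:\ z\in\mathcal Z,\ l\le m\Big\},$$
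whose size is at most $N_0=m|\mathcal Z|=e^{O(L\Lambda)}$. By Markov's inequality there is a deterministic $\beta=o(\delta)$ such that, for each $\theta$, with probability at least $1/2$ some sum of $m$ of its elements is within $\beta$ of $R^\theta$. Thus, for any finite set of directions, some realization serves at least half of them.

We must serve all directions at a cost independent of $n$. Take a maximal subset $\Theta$ of our directions whose vectors $R^\theta$ are pairwise more than $2\beta$ apart. One sum serves at most one member of $\Theta$, so $|\Theta|\le2N_0^m$. By repeated halving, at most $2+m\log_2N_0$ realizations serve all of $\Theta$. Their union $\mathcal D_R$ has size $e^{O(L\Lambda)}=e^{o(B)}$. By maximality, every $R^\theta$ is within $3\beta=o(\delta)$ of a sum of $m$ elements of $\mathcal D_R$.

**Step 3: the affine part.** Define $\mathcal A:H^\perp\to\mathbb R^n$ by $(\mathcal Av)_j=a\langle v,y_j^\perp\rangle/(ND_j)$. The function $t\mapsto t/(a^2+t)$ is increasing and concave. The sum of the squared singular values of $\mathcal A$ is therefore
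$$\frac{a^2}{N^2}\cdot\frac1n\sum_j\frac{|y_j^\perp|^2}{D_j^2}\le\frac{a^2}{1+a^2}\cdot\frac1n\sum_j\frac{|y_j^\perp|^2}{a^2+|y_j^\perp|^2}\le\frac{a^2}{(1+a^2)^2}\le\frac14.\tag{A.4}$$

Let $V_0$ be the span of the right singular vectors with singular value at most $\delta$. Sort the remaining ones, of which there are at most $\delta^{-2}/4$, into $O(\Lambda)$ classes within which the singular values differ by a factor of at most $1+\eta$. Cut each class into blocks of size $L$ and at most one smaller block. This gives an orthogonal decomposition
$$H^\perp=V_0\oplus V_1\oplus\dots\oplus V_J,\qquad J\le\delta^{-2}/L+O(\Lambda).$$
The images $\mathcal AV_b$ are also mutually orthogonal. Let $\sigma_b$ be the largest singular value on $V_b$.

We use the covering theorem of Rogers (1963): for $0<\rho<1$, the unit ball of $\mathbb R^k$ is covered by at most $Ck^{5/2}\rho^{-k}$ balls of radius $\rho$, with $C$ absolute. (It is stated for $k\ge9$, and the volume bound handles smaller $k$.) By projection, the centers may be taken in the unit ball. For each $b\ge1$, fix such a covering in $V_b$ with $\rho=\delta/\sigma_b$.

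Let $\theta_b$ and $y_{j,b}$ be the components of $\theta$ and $y_j$ in $V_b$. For $b\ge1$, choose a center $\omega_b$ with $\big|\theta_b-|\theta_b|\omega_b\big|\le|\theta_b|\delta/\sigma_b$, and set $\omega_0=0$. By orthogonality,
$$\Big\|\mathcal A\Big(\theta-\sum_b|\theta_b|\omega_b\Big)\Big\|^2\le\sum_b\delta^2|\theta_b|^2=\delta^2.$$
Let $\alpha_b$ be $|\theta_b|$ rounded down to a multiple of $\delta^4$, and define
$$(q_b)_j=\frac{a^2\alpha_b^2+|y_{j,b}|^2-2a\alpha_b\langle\omega_b,y_{j,b}\rangle}{2ND_j}.$$
These vectors are nonnegative because $|\omega_b|\le1$. Add to $q_0$ the fixed nonnegative vector with entries $|h-y_j+y_j^\perp|^2/(2ND_j)$. Then
$$Q^\theta-\sum_bq_b=\frac{a^2(1-\sum_b\alpha_b^2)}{2ND}-\mathcal A\Big(\theta-\sum_b\alpha_b\omega_b\Big).$$
Since $a^2\le ND_j$, this has norm at most $\delta+O((J+1)\delta^4)=\delta+O(\delta^2)$.

**Step 4: counting.** Let $c_b$ be the logarithm of the number of possible vectors $q_b$. Then $c_0=O(\Lambda)$, and for $b\ge1$,
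$$c_b\le\dim V_b\cdot\log(\sigma_b/\delta)+O(\Lambda)=O(L\Lambda)=o(B).$$
The inequality $\log t\le t^2/(2e)$, together with (A.4) and (A.1), gives
$$\sum_bc_b\le\frac{(1+\eta)^2}{8e\,\delta^2}+O((J+1)\Lambda)=\frac{mB}{1+\eta}+o(mB).$$

Distribute the blocks among $m$ groups, always adding the next block to a group of least total cost. Each group then has total cost at most $B/(1+\eta)+o(B)$. Take as dictionary all vectors
$$g+\sum_{b\in I}q_b,$$
where $g\in\mathcal D_R$, $I$ is one of the groups, and each $q_b$ ranges over its possible values. Its size is at most $e^{B/(1+\eta)+o(B)}$. By Steps 2 and 3, a sum of $m$ such vectors, one for each group, is within $(1+o(1))\delta$ of $u(x)$. Taking the union over labels completes the construction. ∎

### A.3 Sharpness of the Constant: Proof of Theorem 1(b)

We show that the available combinations have a small net, and that each net point serves few samples.

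**Lemma 3.** *Fix $K$ visualizations and $0<\zeta<1$. The unit vectors that are nonnegative combinations of at most $m$ of their rows have a $\zeta$-net of size at most $K^m(Cm/\zeta)^{5m}$, with $C$ absolute.*

**Lemma 4.** *Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^r$ or on the $r$-cube. For $x$ in its support, let $U_x(y)=|x-y|/\sqrt2$, a unit vector of $L^2(\mu)$. For every $g\in L^2(\mu)$, the set $\{x:\|U_x-g\|\le\delta\}$ lies in a Euclidean ball of radius $2\sqrt r\,\delta$.*

Put $r=\lceil(2+\gamma)m\log K\rceil+1$, $\zeta=1/r$ and $\varepsilon=(1-\gamma)\varepsilon^*$. Since $(1-\gamma)(1+\gamma/2)<1$, for large $K$ we have
$$\sqrt{2\varepsilon}+4\zeta\le\frac1{2\sqrt{er}}.\tag{A.5}$$

The sphere can be partitioned into finitely many cells of equal measure and diameter at most $\zeta$ (Feige and Schechtman, 2002). Let the dataset contain one point of each cell. Identify $\mathbb R^n$ isometrically with the functions in $L^2(\mu)$ that are constant on cells. For $x$ in cell $i$ we have $\|P^*_{i.}/\sqrt2-U_x\|\le\sqrt2\zeta$, and so $\|u_i-U_x\|\le3\zeta$.

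Fix any $K$ visualizations and the net from Lemma 3. If $\ell_i(m)\le\varepsilon$, then for every $x$ in cell $i$, the function $U_x$ is within $\sqrt{2\varepsilon}+4\zeta$ of a net point. By (A.5) and Lemma 4, the points $x$ associated with one net point lie in a ball of radius $\rho=e^{-1/2}$.

Such a ball meets the sphere inside a cap of angular radius $\arcsin\rho$. That cap has measure
$$\frac{\int_0^\rho t^{r-2}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{r-2}(1-t^2)^{-1/2}\,dt}\le\rho^{r-1},$$
as the substitution $t=\rho t'$ shows. The fraction of samples with $\ell_i(m)\le\varepsilon$ is therefore at most
$$K^m(Cmr)^{5m}e^{-(r-1)/2}\le\exp\Big\{-\frac\gamma2m\log K+5m\log(Cmr)\Big\}.$$
This tends to zero because $\log(mr)=o(\log K)$. ∎

### A.4 Faithful Samples Lie near a Line: Proof of Theorem 2 and Corollary 2

**Proof of Theorem 2(a).** Constants depend only on $r$ and $\kappa$. Put $\delta=\sqrt{2\varepsilon}$. We may assume that $\delta$ is below a small constant, since the samples lie in the unit ball. Standardize the visualization, let $v_i$ be its normalized rows, and let $F=\{i:\|v_i-u_i\|\le\delta\}$. We may assume that $F$ is nonempty.

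*The row scalings are bounded.* By (C1), $N_i^2=\frac1n\sum_j|y_i-y_j|^2$ lies in $[\kappa,4]$. Applying (C1) to $|y-y_i|^2/N_i^2-1$ gives $\|u_i^2-\mathbf 1\|_1\ge\kappa/4$. For $i\in F$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\|v_i^2-u_i^2\|_1\le2\delta,\qquad\|v_i^2-\mathbf 1\|_1\le2/|X_i|.$$
Hence $|X_i|\le16/\kappa$ once $\delta\le\kappa/16$. It follows that $\lambda_i=(1+|X_i|^2)/N_i^2$ lies in $[1/4,C]$. With $p_i(y)=\lambda_i|y-y_i|^2$, we obtain
$$\Big\|\big(|X_i-X_j|-\sqrt{p_i(y_j)}\big)_j\Big\|\le C\delta,\qquad\Big\|\big(|X_i-X_j|^2-p_i(y_j)\big)_j\Big\|_1\le C\delta.\tag{A.6}$$

*The faithful samples are nearly collinear in the picture.* Choose $a,b\in F$ maximizing $\alpha=|X_a-X_b|$. Keeping the numbers $\lambda_i$ fixed, move the picture rigidly so that $X_a=0$ and $X_b=(\alpha,0)$. For $i\in F$ we can then write $X_i=(t\alpha,k)$ with $0\le t\le1$ and $|k|\le\alpha$. Every point $W=(W_1,W_2)$ of the plane satisfies
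$$|X_a-W|^2-|X_b-W|^2=2\alpha W_1-\alpha^2,\tag{A.7}$$
$$(1-t)|X_a-W|^2+t|X_b-W|^2-|X_i-W|^2=2kW_2+t\alpha^2-|X_i|^2.\tag{A.8}$$

Suppose $|k|\ge M\delta$ for some $M\ge1$. Put $W=X_j$ in these identities and use (A.6). We find polynomials $\psi_1,\psi_2$ of degree at most two whose values at the samples are within $C/M$, in $\|\cdot\|_1$, of the two coordinates of the picture. Those coordinates have bounded norm, so (C1) bounds $|\psi_1|$ and $|\psi_2|$ independently of $M$.

By the first bound of (A.6) at sample $a$, the functions $(\psi_1^2+\psi_2^2)^{1/2}$ and $p_a^{1/2}$ differ on the samples by at most $C(\delta+1/M)$ in $\|\cdot\|_1$. Both are bounded on the unit ball, so their squares obey a bound of the same form. Condition (C1) now gives
$$|\psi_1^2+\psi_2^2-p_a|\le C(\delta+1/M).\tag{A.9}$$

However, a polynomial identity $\psi_1^2+\psi_2^2=\lambda|y-x|^2$ with $\lambda>0$ is impossible. Its quartic terms would force $\psi_1$ and $\psi_2$ to be affine, and the quadratic form on the left would then have rank at most $2<r$. The parameters $(\psi_1,\psi_2,\lambda_a,y_a)$ range over a compact set, so the left side of (A.9) is bounded below by a positive constant. This is a contradiction when $M$ is a large constant and $\delta$ is small. Thus $|k|\le C\delta$.

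*They are nearly collinear in the data.* By (A.6), (A.8) and (C1), all nonconstant coefficients of $(1-t)p_a+tp_b-p_i$ are now $O(\delta)$. That is,
$$(1-t)\lambda_a+t\lambda_b-\lambda_i=O(\delta),\qquad(1-t)\lambda_ay_a+t\lambda_by_b-\lambda_iy_i=O(\delta).$$
Since $(1-t)\lambda_a+t\lambda_b\ge1/4$, the point $y_i$ is within $O(\delta)$ of the segment from $y_a$ to $y_b$. ∎

**Proof of Theorem 2(b).** Map each point to its coordinate along the line and its distance from the line. By (C1) the samples do not lie in a hyperplane, so their images are not all equal. The map preserves every distance with one endpoint on the line.

If $y_i$ is within $\rho$ of the line, comparison with its foot on the line gives $\big||X_i-X_j|-|y_i-y_j|\big|\le2\rho$ for all $j$. The angle between the two rows is at most $\pi/2$, and hence $1-\cos\le\sin^2\le4\rho^2/N_i^2\le4\rho^2/\kappa$. ∎

**Proof of Corollary 2.** The expectation of $|q(y_1)|$ has a positive minimum over polynomials of degree at most four with $|q|=1$. By the uniform law of large numbers on this compact family, (C1) eventually holds with a fixed $\kappa$. The samples are also eventually $\sqrt\varepsilon$-dense in $\Omega$. Theorem 2 now gives both inequalities. It remains to estimate $T(\rho)$.

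*Sets with interior.* Parallel lines and a volume comparison give $T(\rho)\asymp\rho^{-(r-1)}$.

*The Swiss roll.* This is a rescaled copy of the set of points $(t\cos t,t\sin t,h)$, with $(t,h)$ in a compact rectangle and $t>0$. Its rulings give $T(\rho)=O(\rho^{-1})$. A tube meets the unit ball inside $O(\rho^{-1})$ balls of radius $2\rho$, so it contains area $O(\rho)$. This gives the matching lower bound.

A polynomial vanishing on the roll vanishes for all real $t,h$ by analyticity. It then has infinitely many zeros on each horizontal line through the axis, so it is zero. Thus the hypothesis of the corollary holds.

*Convex surfaces.* Cover the surface by $O(\rho^{-1})$ patches of diameter $\sqrt\rho$. Each lies within $O(\rho)$ of a flat disc, and so is covered by $O(\rho^{-1/2})$ tubes.

Conversely, the signed distance to the surface is a convex function. The points of a line within $\rho$ of the surface therefore form at most two intervals. By positive curvature, the midpoint of a chord of length $l$ has depth at least $cl^2$. Apply this to the chord joining surface points nearest to the ends of such an interval. Its midpoint has depth at most $2\rho$, so the interval has length $O(\sqrt\rho)$. A tube thus contains area $O(\rho^{3/2})$, and $T(\rho)\asymp\rho^{-3/2}$. ∎

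### A.5 Spectral Weighting on the Cube: Proof of Theorem 3

**Part (a).** For $S\subseteq\{1,\dots,r\}$, let $\chi_S(y)$ be the product of the signs of the coordinates of $y$ in $S$. For $S\ne\emptyset$, consider the visualization $y\mapsto(\chi_S(y),0)$.

Fix a sample $x$. The functions $f_S=\chi_S(x)\chi_S(\cdot)$ are orthonormal, and the normalized row of visualization $S$ at $x$ is $v_S=(\mathbf 1-f_S)/\sqrt2$.

The true row is $\sqrt{1-t}$, where $t=\langle x,\cdot\rangle=\frac1r\sum_lf_{\{l\}}$. Each power of $t$ is a convex combination of the $f_S$. The binomial series gives $\sqrt{1-t}=\sum_{k\ge1}c_k(1-t^k)$ with $c_k>0$ and $\sum_kc_k=1$. The true row is therefore a positive multiple of
$$g=\sum_{S\ne\emptyset}\nu_S(\mathbf 1-f_S),$$
where $\nu$ is a probability distribution that does not depend on $x$.

For a distribution $\pi$ on nonempty sets, define the operator $\mathcal M_\pi=\sum_S\pi_S\,v_S\otimes v_S$, and put $b=\max_S\pi_S$. Its largest eigenvalue is at least $\|\sum_S\pi_Sv_S\|^2\ge(1+b^2)/2$. Its quadratic form is at most $b/2$ on unit vectors orthogonal to $\mathbf 1$, so its second eigenvalue is at most $b/2$. The gap between them is thus at least $3/8$.

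We compensate for the spectral weighting by choosing
$$\pi^*_S=\frac1Z\cdot\frac{\nu_S}{1+\nu_S},\qquad Z=\sum_S\frac{\nu_S}{1+\nu_S}<1.$$
Since $\langle v_S,g\rangle=(1+\nu_S)/\sqrt2$, we get $\mathcal M_{\pi^*}g=g/(2Z)$. This eigenvalue exceeds $1/2$, so $g$ is the leading eigenvector.

Draw $K$ sets independently from $\pi^*$, and let $\hat\pi$ be their empirical distribution. Each $v_S\otimes v_S$ has Frobenius norm one, so $\mathbb E\|\mathcal M_{\hat\pi}-\mathcal M_{\pi^*}\|_F^2\le1/K$. This norm does not depend on $x$, because the inner products $\langle v_S,v_{S'}\rangle$ do not. Fix a draw for which its square is at most $1/K$.

The Gram matrix of the chosen rows has positive entries. By the Perron–Frobenius theorem, the eigenscores form its leading eigenvector. The meta-distance row is therefore a leading eigenvector of $\mathcal M_{\hat\pi}$.

By Yu, Wang and Samworth (2015, Corollary 1), the sine of the angle between the leading eigenvectors of two symmetric matrices is at most twice the operator norm of their difference, divided by the leading eigengap of the unperturbed matrix. Both rows are nonnegative, so the loss at $x$ is at most the squared sine. This is at most $(16/3)^2/K<29/K$.

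**Part (b).** Put $\varepsilon=1/(64r)$ and $\zeta=\sqrt{2\varepsilon}$. If $\ell_i(m)\le\varepsilon$, then $u_i$ is within $2\zeta$ of a point of the net from Lemma 3. By Lemma 4, the samples associated with one net point lie in a ball of radius $4\sqrt r\,\zeta=1/\sqrt2$. They therefore satisfy $\langle y_i,\omega\rangle\ge1/\sqrt2$ for a fixed unit vector $\omega$. By Hoeffding's inequality, they form a fraction at most $e^{-r/4}$ of the cube.

The fraction of samples with $\ell_i(m)\le\varepsilon$ is thus at most $K^m(Cm\sqrt r)^{5m}e^{-r/4}$. As $m\le K$ and $K\ge2$, for $C_0\ge2$ its logarithm is at most
$$m\log K\,\big\{C'(1+\log C_0)-C_0/4\big\},$$
with $C'$ absolute. This is below $-\log2$ when $C_0$ is large enough. ∎

### A.6 Proof of Auxiliary Lemmas

**Proof of Lemma 1.** The vector $d(x)=(|x-z_j|)_j$ has squared norm $1+|x|^2$. The triangle inequality gives $\|d(x)-d(x')\|\le|x-x'|$ and $\|d(x)/|x|-\mathbf 1\|\le1/|x|$. Both $d(x)$ and $d(x)/|x|$ have norm at least one, so their nearest point in the unit ball is $u(x)$. Projection onto the ball is 1-Lipschitz and fixes $\mathbf 1$, which proves both bounds. ∎

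**Proof of Lemma 2.** We use the local improvement argument of Lovász (1966). Choose a coloring $c:\{1,\dots,n\}\to\{1,\dots,M\}$ that minimizes the sum of $|y_i-y_j|^2$ over pairs of equal color. Recoloring one sample cannot lower this sum, so for every $i$,
$$\sum_{j:\,c(j)=c(i)}|y_i-y_j|^2\le\frac1M\sum_j|y_i-y_j|^2.\tag{A.10}$$

For each $g\in\mathcal D$ and each color, place the samples of that color at the origin and every other sample $j$ at $(g_j,0)$. For a sample of that color, the row of distances is $g$ with the entries of its own color set to zero. If all the points coincide, that row is zero, and we substitute an arbitrary visualization with weight zero.

Sample $i$ can therefore form its approximating sum, with the entries of color $c(i)$ set to zero, as a nonnegative combination of at most $m$ normalized rows. The other entries contribute at most $\delta^2$ to the squared distance from $u_i$. By (A.10), the entries set to zero contribute at most $1/M$. ∎

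**Proof of Lemma 3.** Put $\zeta'=\zeta/(2m)$ and standardize each visualization. By Lemma 1, its normalized rows have a $\zeta'$-net of $O(\zeta'^{-4})$ unit vectors. It consists of $\mathbf 1$ and the vectors $u(x)$, for $x$ in a $\zeta'$-net of the disc of radius $1/\zeta'$.

If a nonnegative combination of normalized rows has norm one, each weight is at most one, because the rows are nonnegative. Round the weights down to multiples of $\zeta'$ and the rows to their nets. The total error is at most $2m\zeta'=\zeta$. Each of the $m$ terms has $O(K\zeta'^{-5})$ possible values. ∎

**Proof of Lemma 4.** The $r$ coordinate functions, multiplied by $\sqrt r$, are orthonormal in $L^2(\mu)$. Hence $\mathcal Tg=\sqrt r\int g(y)\,y\,d\mu(y)$ is a contraction from $L^2(\mu)$ to $\mathbb R^r$.

The symmetries of $\mu$ that fix $x$ show that $\mathcal TU_x=-\beta x$ for a number $\beta$ independent of $x$. The variable $t=\langle x,y\rangle$ is symmetric with variance $1/r$, so
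$$\beta=-\sqrt r\,\mathbb E\big[t\sqrt{1-t}\big]=\sqrt r\,\mathbb E\Big[\frac{t^2}{\sqrt{1+t}+\sqrt{1-t}}\Big]\ge\frac1{2\sqrt r}.$$
Thus $\|U_x-g\|\le\delta$ implies $|x+\mathcal Tg/\beta|\le2\sqrt r\,\delta$. ∎
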